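# Regret of Dirichlet Process Gaussian Mixture Thompson Sampling: Elementary Proofs and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling when each arm's rewards are modeled by a Dirichlet process Gaussian mixture. Urteaga and Wiggins stated an $O(|\mathcal A|\sqrt T\log^\kappa T)$ bound on its frequentist and Bayesian regret. That statement is false in its full generality, so we prove a corrected version by elementary means. Without contexts, their algorithm has frequentist regret $O(|\mathcal A|\sqrt T)$ for all bounded reward densities with finite moments, provided the prior mean reward exists. With contexts, sampling the whole mixing measure attains the stated rate in the Bayesian sense, and in the frequentist sense for prior-almost every bandit. Neither proof uses a posterior convergence theorem. Two counterexamples show that a condition on the prior is necessary, and that "almost every" cannot be replaced by "every", even among mixtures of two Gaussians.

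## 1 Introduction

A bandit agent must collect rewards while it is still finding out which action yields the most. Thompson [1933] sampling (TS) handles this by acting on a random draw from the agent's posterior. When the shape of the reward distributions is unknown, Urteaga and Wiggins [2022], henceforth UW, propose an independent Dirichlet process (DP) Gaussian mixture prior for each arm.

Theorem 3.2 of UW asserts regret $O(|\mathcal A|\sqrt T\log^\kappa T)$, both frequentist and Bayesian, under regularity conditions that are not listed. The argument rests on the density convergence rates of Ghosal and van der Vaart [2001, 2007], and it has two gaps. It bounds by $O(t^{-1/2})$ the total variation distance between a point mass and a continuous posterior, whereas that distance equals one. It also applies convergence rates at sample size $t$ to arms that may have been played far less often. The current arXiv version of that paper no longer lists a regret bound among its contributions, and we know of no other proof.

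Our analysis works with the sampled mean reward instead of the reward density. The sampled mean always contains a draw from the prior, whose Student-t tail forces exploration, and Chebyshev's inequality controls the rest. Our contributions are:

1. A frequentist bound $O(|\mathcal A|\sqrt T)$, that is $\kappa=0$, for the algorithm of UW in non-contextual bandits.

2. A Bayesian bound $O(|\mathcal A|\sqrt T\log^{3/2}T)$ in contextual bandits when the mixing measure is sampled in full, and a frequentist bound for prior-almost every bandit.

3. A disproof of the unrestricted statement, which fails:

   (a) for two Gaussian arms without contexts, if the base measure has heavy enough tails; and

   (b) for a well-specified contextual bandit, with ordinary hyperparameters.

We therefore do not prove the theorem as printed, and item 3 shows that it cannot be proved. Section 4.3 lists the cases we leave unsettled.

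Section 2 gives the background, Section 3 the policies and regret bounds, and Section 4 the counterexamples. Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Multi-armed bandits and Thompson sampling

**Contextual bandits.** Fix contexts $x_1,x_2,\dots\in\mathbb R^d$ with $\|x_t\|\le1$. At time $t$ the agent sees $x_t$, plays an arm $A_t$ from a finite set $\mathcal A$, and receives a reward $Y_t$. Arm $a$ has mean reward $\mu_{t,a}$. The bandit is *non-contextual* if $d=1$ and $x_t\equiv1$.

**Regret.** The frequentist regret in a fixed bandit is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,A_t}\Big).$$
The Bayesian regret is its average over the prior. As in UW, frequentist constants may depend on the bandit.

**Analyses of Thompson sampling.** Our frequentist proof uses the threshold argument of Agrawal and Goyal [2013], in the form given by Honda and Takemura [2014]; see also Kveton et al. [2019]. Our Bayesian proof combines the posterior sampling identity of Russo and Van Roy [2014] with the least squares recursion of Lai and Wei [1982]. The closest Bayesian result is that of Hamidi and Bayati [2021], who assume a bounded parameter and a bounded noise variance. Neither assumption holds here. We include proofs of all these steps.

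**Nonparametric Thompson sampling.** Riou and Honda [2020] obtain exploration from a pseudo-observation at the largest possible reward. Vashishtha and Maillard [2025, 2026] place a DP prior directly on the reward distribution. They bound its Bayesian regret, and the frequentist regret of an approximation for bounded rewards. These models have no latent clustering. Phan et al. [2019] show that forced exploration can repair an overconfident sampler, which is the role of the prior draw below.

### 2.2 Dirichlet process mixture models

Let $G\sim\mathrm{DP}(\gamma,G_0)$ with $G_0$ non-atomic, and let $\varphi_1,\varphi_2,\dots$ be i.i.d. from $G$. We use three classical facts.

**Stick-breaking** [Sethuraman, 1994]. We can write $G=\sum_j\eta_j\delta_{\varphi^j}$, with atoms $\varphi^j$ i.i.d. from $G_0$. The weights are $\eta_j=B_j\prod_{l<j}(1-B_l)$, where the $B_j$ are i.i.d. $\mathrm{Beta}(1,\gamma)$ and independent of the atoms.

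**Pólya urn** [Blackwell and MacQueen, 1973]. Given $\varphi_{1:i}$, the value $\varphi_{i+1}$ is a fresh draw from $G_0$ with probability $\gamma/(\gamma+i)$. Otherwise it copies a uniformly chosen predecessor. Equal values form *clusters*.

**Conjugacy** [Ferguson, 1973]. Given $\varphi_{1:n}$, the measure $G$ is distributed as $D_0G'+\sum_{i=1}^nD_i\delta_{\varphi_i}$. Here $D\sim\mathrm{Dirichlet}(\gamma,1,\dots,1)$ and $G'\sim\mathrm{DP}(\gamma,G_0)$ are independent.

## 3 Bayesian nonparametric Thompson sampling

### 3.1 The per-arm model and the two policies

The model is that of Equations (16)–(19) of UW. Independently for each arm,
$$G_a\sim\mathrm{DP}(\gamma,G_0),\qquad\varphi=(w,\sigma^2)\sim G_a,\qquad Y\sim\mathcal N(x^\top w,\sigma^2),$$
with a new $\varphi$ for each play. Under $G_0$, we have $\sigma^2\sim\Gamma^{-1}(\alpha,\beta)$ and $w\mid\sigma^2\sim\mathcal N(U,\sigma^2V)$. Hyperparameters may differ between arms, in which case conditions on $\alpha$ apply to every arm. We write $\Pi$ for probabilities under this model.

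The $G_0$-marginal of $w$ is Student-t with $2\alpha$ degrees of freedom, so the prior mean reward exists exactly when $\alpha>1/2$. Put
$$\theta(G)=\int w\,dG,\qquad v(G)=\int(\|w\|^2+\sigma^2)\,dG .$$
For $0<p\le1$, stick-breaking gives $\mathbb E\eta_j^p\le(\gamma/(\gamma+p))^{j-1}$. By subadditivity of $z\mapsto z^p$,
$$\mathbb E\,v(G)^p\le(1+\gamma/p)\,\mathbb E_{G_0}(\|w\|^2+\sigma^2)^p.\tag{1}$$
This is finite for $p<\alpha$, so $\theta(G)$ is almost surely well defined.

**The index.** At time $t$, for an arm played $n$ times, the agent draws the latent parameters $\varphi_{1:n}$ from their posterior and computes
$$I=x_t^\top\Big(D_0w_0+\sum_{i=1}^nD_iw_i\Big).\tag{2}$$
It plays an arm with the largest index, breaking ties uniformly. The variables $D$, $w_0$ and $\varphi_{1:n}$ are independent, and there are two ways to choose the first two.

- **Marginalized TS** takes $D=(\gamma,1,\dots,1)/(n+\gamma)$ and $w_0$ from $G_0$. This is Algorithm 1 and Equation (27) of UW.
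- **Full TS** takes $D\sim\mathrm{Dirichlet}(\gamma,1,\dots,1)$ and $w_0=\theta(G')$ with $G'\sim\mathrm{DP}(\gamma,G_0)$. By conjugacy, $I$ is a posterior draw of $x_t^\top\theta(G_a)$. Each arm is thus played with its posterior probability of being optimal, which is the definition of TS in Equation (8) of UW.

As in the analysis of UW, posterior draws are exact and are made afresh in each round.

### 3.2 Analysis

The following lemma contains everything the non-contextual bound needs to know about the mixture posterior.

**Lemma 3.1.** *Consider one arm of a non-contextual bandit, under either policy.*

*(i) Let $\alpha>0$. There is $c>0$, depending only on the hyperparameters, such that for all $n\ge0$, all data $y_{1:n}$, and all $b\ge1$ with $b\ge\max_i|y_i-U|$,*
$$\mathbb P(I\le U+b\mid y_{1:n})\ge\tfrac12,\qquad\mathbb P(I>U+b\mid y_{1:n})\ge c\,\big((n+1)b\big)^{-2\alpha}.$$

*(ii) Let $\alpha>1/2$. Let the rewards be i.i.d. with mean $\mu$, a bounded density, and finite moments of all orders. Fix $\varepsilon>0$ and put $q_n=\mathbb P(|I-\mu|\ge\varepsilon\mid Y_{1:n})$. There is $C$ such that*
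$$\mathbb P(q_n>C/n)=O(n^{-r})\quad\text{for every }r>0.$$

By (i), misleading data can delay an arm's next play only polynomially long. By (ii), such data are superpolynomially rare, and otherwise an index errs with probability $O(1/n)$. Balancing $n$ plays against $T/n$ errors gives the rate $\sqrt T$.

**Theorem 3.2.**

*(a) Let $\alpha>1/2$. In every non-contextual bandit whose reward densities are bounded and have finite moments of all orders, both policies satisfy*
$$R_T\le C|\mathcal A|\sqrt T.$$
*The constant depends only on the hyperparameters, the smallest positive gap to the best mean, and bounds on the densities and moments.*

*(b) Let $\alpha\ge1$. For every context sequence and $T\ge3$, Full TS satisfies*
$$\mathbb E_\Pi R_T\le C|\mathcal A|\sqrt T\log^{3/2}T,$$
*where $C$ depends only on $d$ and the hyperparameters. Moreover, $R_T=O(|\mathcal A|\sqrt T\log^3T)$ for prior-almost every $(G_a)_{a\in\mathcal A}$.*

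Part (a) does not require a well-specified model. It covers exponential rewards and finite Gaussian mixtures. It also covers Gaussian mixtures with sub-Gaussian locations and scales in a compact subset of $(0,\infty)$, the setting of Ghosal and van der Vaart [2001]. Averaging (a) bounds the Bayesian regret under any prior on bandits for which the constant is uniformly bounded. The proofs are in Section A of the Appendix.

## 4 Evaluation of the assumptions

### 4.1 Heavy-tailed base measures

If its tails are too heavy, the prior draw causes too much exploration.

**Proposition 4.1.** *Consider the non-contextual bandit with arms $\mathcal N(1,1)$ and $\mathcal N(0,1)$, and a common prior with $U=0$. For either policy and all large $T$,*
$$R_T\ge c\,T^{1/(1+2\alpha)}(\log T)^{-2\alpha}.$$
*In particular, if $\alpha<1/2$, then $R_T$ is not $O(\sqrt T\log^\kappa T)$ for any $\kappa$.*

Honda and Takemura [2014] found that the variance prior can cause polynomial regret in a parametric Gaussian model. There the cause is too little exploration.

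### 4.2 Contextual Gaussian mixture bandits

With contexts, the frequentist bound can fail even when $\alpha=1$. The next result uses the concentration parameter from the experiments of UW, and the normal inverse-gamma prior of their linear Gaussian baseline.

**Theorem 4.2.** *Let $|\mathcal A|=2$, $d=64$, $\gamma=0.1$, $\alpha=\beta=1$, $U=0$ and $V=\mathrm{Id}$. For either policy, there are a context sequence and a bandit, each of whose arms is a mixture of at most two linear Gaussian models, such that*
$$\limsup_{T\to\infty}R_T/T^{3/5}=\infty.$$

Plays in other contexts convince the posterior that an arm has a single component. The agent then abandons that arm in a test context after logarithmically many rewards, and can miss a rare component that makes it optimal there.

The last step is the change of measure of Lai and Robbins [1985], used as in the impossibility theorem of Ashutosh et al. [2020]. Hamidi and Bayati [2020] give a different failure of linear TS, under a mismatched prior or noise law.

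### 4.3 Summary and discussion

Table 1: Status of the bound $O(|\mathcal A|\sqrt T\log^\kappa T)$.

| Regret | Marginalized TS | Full TS |
|---|---|---|
| Frequentist, no contexts, $\alpha>1/2$ | holds | holds |
| Frequentist, no contexts, $\alpha<1/2$ | fails | fails |
| Frequentist, contexts, all finite mixtures, prior of Theorem 4.2 | fails | fails |
| Frequentist, contexts, almost every bandit, $\alpha\ge1$ | not settled | holds |
| Bayesian under the DP prior, $\alpha\ge1$ | not settled | holds |

We also do not treat $\alpha=1/2$ in Theorem 3.2(a), $\alpha<1$ in Theorem 3.2(b), other base measures, or Gibbs samplers stopped after finitely many sweeps.

## 5 Conclusion

Square-root regret for DP mixture Thompson sampling does not require density estimation theory. A polynomial prior tail and a variance bound suffice without contexts, and a least squares recursion suffices for Bayesian regret with contexts. The unrestricted frequentist claim is false. The main remaining question is the Bayesian regret of Marginalized TS, whose index is not an exact posterior draw of the mean reward.

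## A Regret bounds

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $T$ or $|\mathcal A|$.

### A.1 Proof of Lemma 3.1

Shift the rewards so that $U=0$, and put $\lambda=1/V$. Write $I=J+D_0w_0$, where $J=\sum_{i=1}^nD_iw_i$.

Condition on the data and on the sampled partition. Suppose it has $K$ clusters, with sizes $n_k$ and reward sums $S_k$. By the normal inverse-gamma update, the cluster locations $w_k^*$ are independent, and each is symmetric about $m_k=S_k/(n_k+\lambda)$. If $\alpha>1/2$, then also
$$\operatorname{Var}w_k^*=\frac{\beta_k}{(\alpha+n_k/2-1)(n_k+\lambda)}\le\frac{C\beta_k}{n_k^2},\qquad\text{where }\ \beta_k\le\beta+\frac12\sum_{i\in\text{cluster }k}y_i^2 .\tag{3}$$

**Part (i).** Given $D$ as well, $J$ is symmetric about a point of $[-b,b]$, and $w_0$ is independent and symmetric about $0$. So each of the events $\{I\le b\}$ and $\{J\ge-b\}$ has conditional probability at least $1/2$. We need two more estimates.

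- For $z\ge1$, we have $\mathbb P(w_0>z)\ge cz^{-2\alpha}$. For Marginalized TS this is the Student-t tail. For Full TS, $w_0=\sum_j\eta_jw^j$, and symmetry of the terms with $j\ge2$ gives $\mathbb P(w_0>z)\ge\frac12\mathbb P(\eta_1\ge\frac12)\,\mathbb P(w^1>2z)$.
- We have $\mathbb P\big(D_0\ge\frac{\gamma}{2(n+\gamma)}\big)\ge c$. This is the Paley–Zygmund inequality, since $\mathbb ED_0=\gamma/(n+\gamma)$ and $\mathbb ED_0^2\le(1+1/\gamma)(\mathbb ED_0)^2$.

Take $z=4b(n+\gamma)/\gamma$. These two events together with $J\ge-b$ imply $I>b$, which proves (i).

**Part (ii).** Let $M=1+\mathbb EY_1^2$, and define
$$\mathcal Y=\Big\{y_{1:n}:\ |\bar y-\mu|\le\varepsilon/8,\ \ \textstyle\sum_iy_i^2\le Mn\Big\}.$$
For every positive integer $r$, a centered average of $n$ i.i.d. variables with all moments finite has $2r$-th moment $O(n^{-r})$. Markov's inequality therefore gives $\mathbb P(Y_{1:n}\notin\mathcal Y)=O(n^{-r})$. Define $\delta>0$ by $\lambda\sqrt{\delta M}=\varepsilon/8$.

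*A partition with at most $\delta n$ clusters gives an accurate index.* Condition on such a partition and on data in $\mathcal Y$. Let $W=\sum_{i=1}^nw_i=\sum_kn_kw_k^*$. By Cauchy–Schwarz,
$$|\mathbb EW-n\bar y|\le\lambda\sum_k\frac{|S_k|}{n_k}\le\lambda\sqrt{K\textstyle\sum_iy_i^2}\le\frac{\varepsilon n}{8}.$$
Since $\mathbb EJ=\mathbb EW/(n+\gamma)$, we get $|\mathbb EJ-\mu|\le\varepsilon/2$ for large $n$.

By (3), $\operatorname{Var}W\le C\sum_k\beta_k\le Cn$. Since $\sum_kn_km_k^2\le\sum_iy_i^2$, we also have $\mathbb E\sum_{i=1}^nw_i^2\le Cn$. The Dirichlet covariance formula gives $\operatorname{Var}(J\mid w_{1:n})\le n^{-2}\sum_{i=1}^nw_i^2$, and this holds trivially when $D$ is constant. The law of total variance now gives $\operatorname{Var}J\le C/n$.

Also, $\mathbb E|D_0w_0|\le C/n$ because $\alpha>1/2$. By the inequalities of Chebyshev and Markov, $|I-\mu|\ge\varepsilon$ has conditional probability at most $C/n$. Thus, on $\mathcal Y$,
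$$q_n\le C/n+\Pi(K>\delta n\mid Y_{1:n}).\tag{4}$$

*Partitions with more clusters are negligible.* We use the device of Schwartz [1965], which compares a prior probability with a lower bound on the marginal likelihood. Much finer results on $K$ are known [Ascolani, 2026], but a crude one suffices.

Let $g$ be the density of $Y_{1:n}$ under $\Pi$. Keep only the contribution of a single cluster with $|w|\le1$ and $1\le\sigma\le2$. On $\mathcal Y$, this gives
$$g(y)\ge c\,(1+\gamma)^{-n}(8\pi)^{-n/2}e^{-\sum_i(y_i^2+1)}\ge e^{-Cn}.$$
The true joint density is at most $e^{Cn}$, so it is at most $e^{Cn}g$ on $\mathcal Y$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal Y}\,\Pi(K>\delta n\mid Y_{1:n})\big]\le e^{Cn}\,\Pi(K>\delta n).\tag{5}$$
By the Pólya urn, $K$ is a priori a sum of independent Bernoulli variables with means $\gamma/(\gamma+i)$, for $0\le i<n$. Therefore
$$\mathbb E_\Pi(\sqrt n)^K\le\exp\Big(\sqrt n\sum_{i=0}^{n-1}\frac{\gamma}{\gamma+i}\Big)\le e^{Cn}.$$
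The right side of (5) is thus at most $e^{Cn}n^{-\delta n/2}$. By Markov's inequality, the probability that $Y_{1:n}\in\mathcal Y$ and the last term of (4) exceeds $1/n$ is $O(n^{-r})$ for every $r$. ∎

### A.2 Proof of Theorem 3.2(a)

Let arm 1 be optimal, and let $\Delta$ be the smallest positive gap. If there is none, the regret is zero. Put $\tau=\mu_1-\Delta/2$. Generate each arm's reward sequence in advance, and let $q_{a,n}$ be as in Lemma 3.1(ii) with $\varepsilon=\Delta/2$.

When a suboptimal arm is played, either its index exceeds $\tau$ or all indices are at most $\tau$. We count the two kinds of rounds.

**A suboptimal arm $a$ is played with index above $\tau$.** Set aside its first $\lceil\sqrt T\rceil$ plays. By Lemma 3.1(ii) with $r=2$, the expected number of remaining rounds of this kind is at most
$$T\,\mathbb E\sup_{n\ge\sqrt T}q_{a,n}\le T\Big(\frac C{\sqrt T}+\sum_{n\ge\sqrt T}\mathbb P(q_{a,n}>C/n)\Big)\le C\sqrt T.$$

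**All indices are at most $\tau$.** Let $p_n$ be the probability that arm 1's index exceeds $\tau$, given its first $n$ rewards. Condition on a history in which arm 1 has been played $n$ times, and let $\pi$ be the probability that all other indices are at most $\tau$.

The round is of the second kind with probability $(1-p_n)\pi$, and arm 1 is played with probability at least $p_n\pi$. The former probability is thus at most $1/p_n-1$ times the latter. Each value of $n$ occurs at most once among the rounds in which arm 1 is played. So the expected number of rounds of the second kind is at most
$$\sum_{n=0}^{T-1}\mathbb E\,(1/p_n-1).\tag{6}$$

Apply Lemma 3.1(i) to arm 1 with $b=1+|\tau-U|+\max_{i\le n}|Y_i-U|$. Since $\mathbb Eb^{4\alpha}\le C(n+1)$, we get $\mathbb Ep_n^{-2}\le C(n+1)^{4\alpha+1}$. In particular, every term of (6) is finite. As $p_n\ge1-q_{1,n}$, Cauchy–Schwarz and Lemma 3.1(ii) give, for large $n$,
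$$\mathbb E\,(1/p_n-1)\le\frac{2C}n+\sqrt{\mathbb Ep_n^{-2}\;\mathbb P(q_{1,n}>C/n)}=O(1/n).$$
So (6) is at most $C\log(1+T)$. Add the counts and multiply by the largest gap. ∎

### A.3 Proof of Theorem 3.2(b)

Work under $\Pi$. Let $\theta_a=\theta(G_a)$, and let $\tilde\theta_{t,a}$ be the sampled vector in (2). Given the history, $(\tilde\theta_{t,a})_a$ and $(\theta_a)_a$ have the same law. Hence $\mathbb E\max_ax_t^\top\theta_a=\mathbb E\,x_t^\top\tilde\theta_{t,A_t}$, and
$$\mathbb E_\Pi R_T=\sum_a\sum_{t=1}^T\mathbb E\big[\mathbf 1\{A_t=a\}\,x_t^\top(\tilde\theta_{t,a}-\theta_a)\big].\tag{7}$$

Fix $a$ and drop it from the notation. Write $v=v(G_a)$ and $\|z\|_\Lambda^2=z^\top\Lambda z$, and set
$$z_t=\mathbf 1\{A_t=a\}x_t,\qquad\Lambda_t=\mathrm{Id}+\sum_{s\le t}z_sz_s^\top,\qquad b_t=\|z_t\|_{\Lambda_{t-1}^{-1}}\le1 .$$
Since $\det\Lambda_t=(1+b_t^2)\det\Lambda_{t-1}$ and $b_t^2\le2\log(1+b_t^2)$,
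$$\sum_{t\le T}b_t^2\le2\log\det\Lambda_T\le L:=2d\log(1+T).\tag{8}$$

**Estimation error.** Let $M_t=\sum_{s\le t}z_s(Y_s-z_s^\top\theta)$. Given $G_a$, the past and $A_t=a$, the residual $Y_t-z_t^\top\theta$ has mean zero and variance at most $v$. Expanding the square and using $\Lambda_t\succeq\Lambda_{t-1}$ gives
$$\mathbb E\big[\|M_t\|^2_{\Lambda_t^{-1}}\mid G_a\big]\le\mathbb E\big[\|M_{t-1}\|^2_{\Lambda_{t-1}^{-1}}+v\,b_t^2\mid G_a\big].$$
By (8), the left side is at most $vL$ for all $t\le T$.

The ridge estimate $\hat\theta_t=\Lambda_t^{-1}\sum_{s\le t}z_sY_s$ satisfies $\hat\theta_t-\theta=\Lambda_t^{-1}(M_t-\theta)$. Since $\|\theta\|^2\le v$ and $L\ge1$,
$$\mathbb E\big[\|\hat\theta_t-\theta\|_{\Lambda_t}^2\mid G_a\big]\le2vL+2v\le4vL.$$

**Summation.** Let $1<r<2$ and $Z_t=\|\tilde\theta_t-\theta\|_{\Lambda_{t-1}}$. The $\Lambda_{t-1}$-distances of $\tilde\theta_t$ and of $\theta$ from $\hat\theta_{t-1}$ have the same law. The triangle inequality and conditional Jensen therefore give
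$$(\mathbb EZ_t^r)^{1/r}\le4\sqrt L\,(\mathbb Ev^{r/2})^{1/r}.$$
The conjugate exponent $r'$ exceeds 2, so $b_t^{r'}\le b_t^2$. By Hölder's inequality and (8), the contribution of arm $a$ to (7) is at most
$$\mathbb E\sum_{t\le T}b_tZ_t\le L^{1/r'}\Big(\sum_{t\le T}\mathbb EZ_t^r\Big)^{1/r}\le4L\,\big(T\,\mathbb Ev^{r/2}\big)^{1/r}.$$

We have $\mathbb E_{G_0}\sigma^r=\beta^{r/2}\Gamma(\alpha-r/2)/\Gamma(\alpha)$ and $\alpha\ge1$, so (1) gives $\mathbb Ev^{r/2}\le C/(2-r)$. Choose $r=2-1/\log T$. Then $(T\log T)^{1/r}\le e\sqrt{T\log T}$, and summing over arms proves the Bayesian bound.

**Almost every bandit.** By the Bayesian bound, $\sum_{k\ge2}R_{2^k}/(k^32^{k/2})$ has prior expectation at most $C|\mathcal A|$. It is therefore finite for almost every bandit. Since $R_T$ is nondecreasing in $T$, the last claim follows. ∎

## B Counterexamples

### B.1 Proof of Proposition 4.1

Let $N_T$ count the plays of the second arm, so that $R_T=\mathbb EN_T$. Put $k=T^{1/(1+2\alpha)}$ and $b=\log T$. Let $E$ be the event that all $T$ observed rewards lie in $[-b,b]$. Then $\mathbb P(E)\to1$.

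Suppose that all rewards so far lie in $[-b,b]$ and that the second arm has been played at most $k$ times. Lemma 3.1(i), applied to both arms, shows that the second arm is played next with probability at least $c(kb)^{-2\alpha}$. Since $Tk^{-2\alpha}=k$,
$$\mathbb EN_T\ge c\,k\,b^{-2\alpha}\,\mathbb P(E,\,N_T\le k).$$
Also $\mathbb EN_T\ge k\,\mathbb P(N_T>k)$. For large $T$, one of these two probabilities is at least $1/3$. ∎

### B.2 Proof of Theorem 4.2

**Contexts.** Let $e_1,\dots,e_{64}$ be the standard basis. Stage $s$ begins with $n_s$ rounds of each of the 127 contexts $0,\pm e_1,\dots,\pm e_{63}$. It ends with $\lceil n_s^{2/3}\rceil$ *test rounds*, whose context is $e_{64}$.

For $s\ge2$, let $m_s$ be half the number of test rounds in earlier stages, rounded up, and let $n_s=\lceil e^{m_s/20}\rceil$. Take $n_1$ large enough that $n_{s+1}\ge2n_s$ for all $s$. Stage $s$ then ends at a time $T_s\le256n_s$. We write $n,m,T$ for $n_s,m_s,T_s$, and all limits are as $s\to\infty$.

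**Bandits.** Define
$$\mathcal B_1=\{w\in[3,4]^{64},\ \sigma\le1\},\qquad\mathcal B_2=\{w\in[-4,-3]^{64},\ \sigma\le1\}.$$
For $\omega=(\omega_1,\omega_2)\in\mathcal B_1\times\mathcal B_2$, let $P_\omega$ be the bandit with $G_a=\delta_{\omega_a}$. Obtain $P'_\omega$ from it by moving mass $0.001$ of $G_2$ from $(w,\sigma^2)$ to $(w+10^4e_{64},\sigma^2)$. The two bandits differ only in arm 2's test rewards. In test rounds, arm 1 is optimal under $P_\omega$, while arm 2 is better by at least 2 under $P'_\omega$.

Suppose, for a contradiction, that each of these bandits has regret $O(T^{3/5})$. Let $Q$ be the mixture of the laws $P_\omega$, with independent $\omega_a\sim G_0(\cdot\mid\mathcal B_a)$. Let $F$ be the event that arm 2 is played in at most $m$ test rounds up to time $T$. We show both $Q(F)\to0$ and $Q(F)\to1$.

**Step 1: $Q(F)\to0$.** On $F$, the likelihood ratio of $P'_\omega$ to $P_\omega$ is at least $0.999^m\ge n^{-0.03}$. The regret under $P'_\omega$ is therefore at least
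$$(n^{2/3}-m)\,n^{-0.03}\,P_\omega(F).$$
As $2/3-0.03>3/5$, this forces $P_\omega(F)\to0$ for each $\omega$. Dominated convergence gives $Q(F)\to0$.

**Step 2: under $Q$, the rewards look Gaussian.** Put $N=\lceil n/3\rceil$ and $\varepsilon=n^{-1/2}\log n$. For arm 1, define:

- $\hat c_0$, the average of $\cos(\sqrt2\,Y)$ over its first $N$ rewards at context $0$;
- $\hat c_k$, for $1\le k\le63$, the average of $e^{\mathrm iY}$ over its first $N$ rewards at context $e_k$;
- $\hat f$, the fraction of its first $m$ test rewards that exceed $1$.

For arm 2, use context $-e_k$ in $\hat c_k$, and count test rewards below $-1$ in $\hat f$.

If the arm has mixing measure $G$, the summands of these averages have means
$$c_0=\int e^{-\sigma^2}dG,\qquad c_k=\int e^{-\sigma^2/2\pm\mathrm iw(k)}dG,$$
and some $f\in[0,1]$, where $w(k)$ is the $k$-th coordinate. Given $G$, an arm's successive rewards at a fixed context are i.i.d. By Hoeffding's inequality, the following event has probability $1-O(n^{-1})$, uniformly in $G$:

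**(E1)** Each average, if it is ever completed, satisfies $|\hat c_k-c_k|\le\varepsilon$ (for $0\le k\le63$) or $|\hat f-f|\le0.2$, respectively.

Call an arm *typical* in a round if all its averages are already completed and
$$\hat f\ge\tfrac34,\qquad|\hat c_k|\ge\tfrac12,\qquad\hat c_0-|\hat c_k|^2\le3\varepsilon\qquad(1\le k\le63).$$
Under $P_\omega$ we have $|c_k|^2=c_0\ge e^{-1}$ and $f>0.97$. So, on (E1) and for large $n$, an arm is typical as soon as its averages are completed.

Under $P_\omega$, a suboptimal play at a nonzero context costs at least 6. By the assumed regret bound, the expected number of such plays is $o(n)$ through stage $s$, and $o(m)$ through stage $s-1$. At context $0$, the arms are chosen uniformly. Markov's inequality and dominated convergence now show that the following hold with $Q$-probability tending to one:

- arm 1 is typical in every test round of stage $s$;
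- arm 2 enters these rounds with at most $m$ test rewards, and is typical in each of them in which it already has $m$.

**Step 3: under $\Pi$, a typical arm has an index of the right sign.** We claim that in each test round $t\le T$,
$$\Pi(\text{arm 1 is typical and its index is}\le0)=O(n^{-0.9}).\tag{9}$$
The same argument with signs reversed covers the event that arm 2 is typical and its index is $\ge0$.

Write $G_1=\sum_j\eta_j\delta_{(w^j,\sigma_j^2)}$, and let $\vartheta$ be the last coordinate of $\theta(G_1)$. Let $\eta_*$ be the largest weight, and $\xi_*$ the last coordinate of the corresponding $w^j$.

For Full TS put $I^\circ=\vartheta$. For Marginalized TS, let $I^\circ$ be (2) evaluated at the true latent parameters and an independent $w_0$. Given the history, the index has the same law as $I^\circ$, so it suffices to prove (9) for $I^\circ$.

Define
$$\rho(w,w')=\sum_{k=1}^{63}\big|e^{\mathrm iw(k)}-e^{\mathrm iw'(k)}\big|^2,\qquad H=\sum_{j\ne l}\eta_j\eta_l\,\rho(w^j,w^l)=2\sum_{k=1}^{63}\operatorname{Var}_{G_1}\big(e^{\mathrm iw(k)}\big).$$
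Each of the next three events fails with $\Pi$-probability $O(n^{-0.9})$.

**(E2)** $1-\eta_*\le n^{0.03}H$.

A normal law with standard deviation at least $\sigma$, reduced modulo $2\pi$, has density at most $1+1/\sigma$. Since $\mathbb E_{G_0}\sigma^{-63}<\infty$, the first 63 coordinates of $w^1-w^2$ have a bounded joint density modulo $2\pi$. The function $\|z\|^{-60}$ is locally integrable in dimension 63, so $\mathbb E\rho(w^1,w^2)^{-30}<\infty$.

Let $h=\sum_{j\ne l}\eta_j\eta_l\ge1-\eta_*$. Jensen's inequality and the independence of weights and atoms give $\mathbb E(h/H)^{30}\le\mathbb E\rho(w^1,w^2)^{-30}$. Now apply Markov's inequality.

**(E3)** If $1-\eta_*\le n^{-0.46}$, then $|\vartheta-\eta_*\xi_*|\le1/4$.

Given the weights, Minkowski's inequality bounds the $L^{1.96}$ norm of $\vartheta-\eta_*\xi_*$ by $C(1-\eta_*)$, since $1.96<2\alpha$. Apply Markov's inequality, noting that $0.46\times1.96>0.9$.

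**(E4)** If arm 1 has been played at least $N$ times, then $|I^\circ-\vartheta|\le1/4$.

Only Marginalized TS needs an argument. Given $G_1$, Kolmogorov's maximal inequality gives
$$\Pi\Big(\max_{u\le T}\Big|\sum_{i=1}^u\big(w_i(64)-\vartheta\big)\Big|>\frac N8\ \Big|\ G_1\Big)\le\min\Big\{1,\frac{Cv(G_1)}n\Big\}\le\Big(\frac{Cv(G_1)}n\Big)^{0.9}.$$
By (1), this has expectation $O(n^{-0.9})$. Also, $\gamma|w_0(64)-\vartheta|$ has finite mean, so it exceeds $N/8$ with probability $O(1/n)$.

Now suppose that arm 1 is typical, that (E1)–(E4) hold, and that $n$ is large. Then $|c_k|\ge1/3$. The variable $z=e^{-\sigma^2/2+\mathrm iw(k)}$ has $G_1$-variance $c_0-|c_k|^2\le6\varepsilon$. Since
$$\Big|\frac z{|z|}-\frac{c_k}{|c_k|}\Big|\le\frac{2|z-c_k|}{|c_k|},$$
we obtain $H\le C\varepsilon$. By (E2), $1-\eta_*\le n^{-0.46}$.

If $\xi_*\le1$, then $f\le\frac12+(1-\eta_*)$, which contradicts $f\ge\hat f-0.2\ge0.55$. So $\xi_*>1$, and (E3) and (E4) give $I^\circ\ge\eta_*-\frac12>0$. This proves (9).

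**Step 4: $Q(F)\to1$.** Under $\Pi$, generate each arm's latent parameters in advance. Consider the event that, for $a=1,2$, the first $T$ parameters of arm $a$ coincide and lie in $\mathcal B_a$. By the Pólya urn, its probability is
$$G_0(\mathcal B_1)\,G_0(\mathcal B_2)\prod_{i=1}^{T-1}\Big(\frac i{i+\gamma}\Big)^2\ge cT^{-2\gamma}\ge cn^{-0.2}.$$
Conditionally on this event, the first $T$ rounds, including the sampled indices, have law $Q$. Hence $Q\le Cn^{0.2}\,\Pi$ on events determined by those rounds.

By (9) and a union bound, the $Q$-probability that a typical arm has an index of the wrong sign in some test round of stage $s$ is
$$O\big(n^{0.2}\,n^{2/3}\,n^{-0.9}\big)=O(n^{-1/30}).$$
Combine this with Step 2. With $Q$-probability tending to one, arm 1's index is positive in all these rounds, and arm 2's index is negative once it has $m$ test rewards. Arm 2 then receives at most $m$ test rewards, so $Q(F)\to1$. This contradicts Step 1. ∎
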